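# Abortable Mutual Exclusion in O(log log n) RMRs with Fetch&Add, and Nearly Tight Bounds with Swap on Cache-Coherent Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known worst-case cost of a deterministic abortable lock for $n$ processes, on words of $O(\log n)$ bits, is $O(\log n/\log\log n)$ remote memory references (RMRs). This is also the optimal cost of a lock that recovers from crashes. We show that abortability alone is exponentially cheaper. Using read, write, compare&swap (CAS), and fetch&add on words of $O(\log n)$ bits, we give a deterministic, starvation-free, abortable lock in which every attempt incurs $O(\log\log n)$ RMRs, on both distributed shared memory (DSM) and cache-coherent (CC) machines.

We then replace fetch&add by swap, with which an ordinary lock costs $O(1)$ RMRs. On a CC machine, every deterministic lock with bounded abort and bounded exit that uses read, write, CAS, and swap incurs $\Omega(\sqrt{\log n/\log\log n})$ RMRs in some attempt, whatever the number and size of its variables. An algorithm that uses these operations and unbounded memory attains $O(\sqrt{\log n})$. Our algorithms assume that processes do not crash, and they are not first-come-first-served.

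## 1 Introduction

A process that waits for a lock sometimes has to give up, for instance because a deadline is near. An *abortable* lock [25, 18] lets it do so within a bounded number of its own steps. A process can also leave involuntarily, by crashing. A *recoverable* lock lets such a process restart and continue.

Jayanti and Joshi [20] designed the first lock with both capabilities, and their design ties the two together: a restarted process recovers by running the abort procedure. The known complexity bounds suggest a similar tie. On words of $O(\log n)$ bits, the best abortable lock [2] costs $O(\log n/\log\log n)$ in the worst case. Katzan and Morrison [21] obtain abortability and recoverability together at that cost, and for recoverability the cost is optimal [7, 8]. Is aborting as expensive as recovering?

A second question concerns the instruction set. The sublogarithmic locks of [2, 21] use fetch&add, which Jayanti and Joshi count as a drawback. Swap can replace fetch&add in ordinary locks [9, 22] and in recoverable locks [14]. Can it do so in abortable locks? In particular, Jayanti and Jayanti [19] achieve constant *amortized* cost with swap. Can that be made a worst-case bound?

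We show that the answer to each question is no. For the questions about swap, our proof applies to cache-coherent machines.

### 1.1 RMR complexity.

We measure cost in *remote memory references*, using the three machine models of [20]. On a *DSM* machine, every variable is located at one process, and an access by any other process is an RMR.

On a *CC* machine, a read places the variable in the reader's cache, and every operation other than a read of a cached variable is an RMR. On a *Strict CC* machine, every non-read operation evicts the variable from all caches. On a *Relaxed CC* machine, it does so only if it changes the value. Upper bounds for Strict CC and lower bounds for Relaxed CC therefore hold for both.

The *attempt cost* of an algorithm is the largest number of RMRs that a process incurs between leaving the remainder section and returning to it. The *entry cost* counts only the RMRs that it incurs in the try method before receiving an abort signal.

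### 1.2 Our contribution.

All results concern deterministic algorithms for processes that do not crash. We write FAA for fetch&add and FAS for swap.

1. With read, write, CAS, and FAA, we achieve attempt cost $O(\log\log n)$ on all three machines. The algorithm uses polynomially many words of $O(\log n)$ bits, or $O(n)$ words if sequence numbers may be unbounded.

2. With read, write, CAS, and FAS, entry cost $E$ and attempt cost $T$ on a CC machine must satisfy $E\cdot T=\Omega(\log n/\log\log n)$. Hence $T=\Omega(\sqrt{\log n/\log\log n})$. The bound holds for every word size. It needs only mutual exclusion, bounded abort, bounded exit, and progress for a process that runs alone.

3. With the same operations and unbounded memory, we achieve $E=O(h)$ and $T=O((\log n)/h)$ on all three machines, for every integer $1\le h\le\sqrt{\log n}$.

So, on CC machines, the optimal attempt cost with FAS and CAS is $\sqrt{\log n}$ up to a factor of $O(\sqrt{\log\log n})$. The table compares worst-case costs on CC machines. Read, write, and CAS are available in both rows.

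| Additional operation | Ordinary | Abortable (this paper) | Recoverable |
|---|---|---|---|
| FAS, unbounded memory | $O(1)$ [9, 22] | $(\log n)^{1/2\pm o(1)}$ | $\Theta(\log n/\log\log n)$ [8, 14] |
| FAA, $O(\log n)$-bit words | $O(1)$ (see [22]) | $O(\log\log n)$ | $\Theta(\log n/\log\log n)$ [7, 21] |

To our knowledge, the second result is the first superconstant lower bound for abortable locks that allows an operation with which ordinary locks have constant cost. We do not know whether constant cost is achievable with FAA, or whether the lower bound holds on DSM machines.

### 1.3 Comparison to earlier sublogarithmic algorithms.

Alon and Morrison [2] (for CC) and Katzan and Morrison [21] (for CC and DSM) incur $O(\log_w n)$ RMRs on $w$-bit words. They use an FAA variable as a bit vector, so that one operation covers one level of a $w$-ary tree. We use it as a counter whose response tells a process which single subproblem, of size about $\sqrt n$, it must work on.

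The earlier locks have properties that ours lack. The lock of [2] adapts to the number of aborts. Those of [20, 21] are recoverable and adapt to contention, and that of [20] is first-come-first-served.

### 1.4 Related Research.

With read, write, and CAS alone, the optimal cost is $\Theta(\log n)$, with or without aborts [5, 18]. Eghbali and Woelfel [10] prove a lower bound for abortable test-and-set. Randomized abortable locks appear in [13, 24].

Our lock follows the organization of [18, 20], with a registry of waiting processes and a promote procedure. It also uses double refreshing [1, 17] and round-robin helping [16]. The first registry combines the recursion of van Emde Boas [12] with counters that report only changes between zero and nonzero, as in [11]. The second combines a swap-based queue [9, 22] with a tournament of large degree, as in [14].

Our lower bound keeps one run for each subset of a set of processes, as Chan and Woelfel [8] do, following Anderson and Kim [3]. In [8], a process that learns about another through a swap is crashed, and so forgets. An aborting process remembers what it learned and can pass it on. We control the spread of this information with random restrictions and Håstad's switching lemma [15], which Beame and Håstad [6] used against synchronous PRAMs.

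## 2 Specification of the problem

### 2.1 Algorithm, Run, Fair Run, Attempt

We use the model of [20] without crashes. Deterministic asynchronous processes $0,\dots,n-1$ take steps, each of which performs at most one operation on one shared variable.

- $\mathrm{CAS}(V,u,v)$ sets $V$ to $v$ if $V=u$, and reports whether $V$ was equal to $u$.
- $\mathrm{FAA}(V,a)$ adds $a$ to $V$ and returns the old value.
- $\mathrm{FAS}(V,v)$ sets $V$ to $v$ and returns the old value.

A process $p$ leaves the remainder section by calling $\mathtt{try}_p()$. If the call returns IN_REM, then $p$ is back in the remainder. If it returns IN_CS, then $p$ is in the critical section (CS), from which it returns to the remainder by executing $\mathtt{exit}_p()$. An *attempt* lasts from leaving the remainder to returning there.

At any point of an attempt the environment may set `AbortSignal[p]`, which then stays set until the attempt ends. Reading it is not charged. A run is *fair* if every process outside the remainder eventually takes another step. Logarithms are to base 2.

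### 2.2 Desirable properties

- **P1 Mutual Exclusion.** No two processes are in the CS together.
- **P2 Bounded Exit.** Every call of exit returns within a bounded number of the caller's steps.
- **P3 Starvation Freedom.** In a fair run, every call of try returns.
- **P4 Bounded Abort.** Once its abort signal is set, a process returns from try within a bounded number of its own steps.
- **P5 No Trivial Aborts.** A call of try returns IN_REM only if the abort signal is set.

In place of P3, the lower bound needs only the following consequence of P3 and P5.

- **P3′ Solo Progress.** If $p$ is in try with no abort signal and all other processes are in the remainder, then $p$ enters the CS when it runs alone.

## 3 The Algorithms

We present one lock and two registries for it. By adding idle processes, we assume that $n\ge4$ is a power of two.

### 3.1 Summaries and registries

Some variables are accessed by LL and SC. $\mathrm{LL}(V)$ returns the value of $V$. $\mathrm{SC}(V,v)$ succeeds, and writes $v$, exactly when no SC on $V$ has succeeded since the caller's last LL of $V$.

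One CAS variable with an unbounded sequence number implements these operations in $O(1)$ steps. For values of $O(\log n)$ bits, Anderson and Moir [4] implement them from read, write, and CAS in $O(1)$ steps, using polynomially many words of $O(\log n)$ bits.

A *summary* is an LL/SC variable that is changed only by refreshes. A *refresh* of $V$ with function $f$ performs $u\gets\mathrm{LL}(V)$, computes $f(u)$, and performs $\mathrm{SC}(V,f(u))$. The function may read other variables. It may also *decline*, in which case the SC is omitted. A refresh is *successful* if its SC succeeds. We write `refresh2(V, f)` for two refreshes in a row.

A *registry* has a variable `Nominee`, which holds a process, and methods `join`, `poll`, and `leave`, each of bounded length. A *session* of a process consists of a join, any number of polls, and a leave. `Nominee` changes only during a join, a leave, or a poll that returns true. We require the following.

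> **(R)** Suppose that finitely many sessions begin and every call returns. Let $S$ be the set of processes whose last session never calls leave. If $S$ is nonempty and its members poll forever, then `Nominee` changes finitely often and its final value is in $S$.

This is much weaker than the linearizable min-array that serves as the registry in [20]. While sessions keep beginning, `Nominee` may be wrong at all times.

### 3.2 The lock

Figure 1 gives the lock. Conditions are evaluated from left to right, stopping as soon as their value is known.

```
Owner:           summary holding (turn, who), initially (0, 0)
Want[p], Go[p]:  Booleans, initially false; Go[p] is located at p
Arm[p]:          Boolean LL/SC variable, initially false
owed_p:          private Boolean, initially false

try_p():
 1  if owed_p: { wait till Go[p] or AbortSignal[p]
                 if not Go[p]: return IN_REM }
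 2  Go[p] ← false; Want[p] ← true
 3  join_p(); promote()
 4  LL(Arm[p]); SC(Arm[p], true)
 5  promote()
 6  while not (Go[p] or AbortSignal[p]): { if poll_p(): promote() }
 7  if Go[p]: return IN_CS
 8  execute Lines 9 and 10; return IN_REM

exit_p():
 9  owed_p ← not (LL(Arm[p]) and SC(Arm[p], false))
10  Want[p] ← false; leave_p(); promote()

promote():
11  refresh2(Owner, choose)
12  q ← Owner.who
13  if LL(Arm[q]) and Owner.who = q and SC(Arm[q], false): Go[q] ← true

choose(turn, who):
14  if Want[who]:  return (turn, who)
15  if Want[turn]: return (turn + 1 mod n, turn)
16  return (turn + 1 mod n, Nominee)
```
**Figure 1.** An abortable lock from a registry.

**Shared variables and their purpose.** We call `Owner.who` the *owner*. The owner keeps the lock while its `Want` flag is set, and may be replaced otherwise. If replacements continue forever, the field `turn` eventually offers the lock to every waiting process. If they stop, the registry settles and its nominee is a waiting process.

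`Arm[p]` lets at most one process write `Go[p]` for each attempt of $p$. This avoids the repeated evictions that raise the cost of [20] to $O(n)$ on Strict CC machines. If $p$ aborts while this write is outstanding, its next attempt waits for the write at Line 1.

### 3.3 A registry from fetch&add

A *bag* of width $b$ represents a multiset of $b$-bit keys. It has methods `add` and `remove`, and a summary `Any`, initially 0.

Use of a bag is *legal* if, at all times and for every key $x$, the number of invoked calls of `remove(x)` is at most the number of completed calls of `add(x)`. A bag is *at rest* when no call on it is in progress. Its *content* is then the multiset of keys added and not removed.

The registry is a bag of width $\log n$. Join is `add(p)`, leave is `remove(p)`, poll returns false, and `Nominee` is `Any`.

A bag of width 1 has one counter for each of its two keys. A call adjusts the appropriate counter by FAA and then refreshes `Any` twice. The refresh function returns 0 if the counter of key 0 is positive, and 1 otherwise.

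For $b>1$, write a key as $(i,j)$, where $i$ consists of its high $\lceil b/2\rceil$ bits. The keys with high part $i$ form *cluster* $i$. Figure 2 gives the code.

```
Top:      bag of width ⌈b/2⌉
Low[i]:   bag of width ⌊b/2⌋
Gate[i]:  pair (g, m), initially (none, 0); g is open, none, or a low key
Alias[i]: ⊥ or a pair (j, g), initially ⊥

add(i, j):
17  (g, m) ← FAA(Gate[i], (0, +1))
18  if g ≠ open and m = 0:
19      FAA(Gate[i], (open − g, 0)); Alias[i] ← (j, g); Top.add(i)
20  else: Low[i].add(j)
21  refresh2(Any, pick)

remove(i, j):
22  e ← j; v ← Alias[i]
    if v = (j, g) for some g and CAS(Alias[i], v, ⊥): e ← g
23  FAA(Gate[i], (0, −1))
24  if CAS(Gate[i], (open, 0), (e, 0)): Top.remove(i)
25  else if e ≠ none: Low[i].remove(e)
26  refresh2(Any, pick)

pick():
27  i ← Top.Any; v ← Alias[i]
28  if v is a pair (j, g): return (i, j) else: return (i, Low[i].Any)
```
**Figure 2.** A bag of width $b>1$. A gate is one integer, with a code for $g$ in its low bits and $m$ above them.

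**Informal description.** `Top` holds the nonempty clusters, and $m$ counts the keys in a cluster. Each call can afford only one recursive call. The last key to leave a cluster spends that call on `Top`, so it leaves a stale key behind in `Low[i]` and records that key in the gate. The next key to arrive also spends its call on `Top`. It adopts the stale key as its representative in `Low[i]`, and records the adoption in `Alias[i]`.

### 3.4 A registry from swap

Let $d\ge2$ be a power of two. The building block is a *station* with $d$ ports, shown in Figure 3.

Each use of a station has a fresh name $x$, called an *entry*, which consists of a process and a counter. The process first calls `enqueue(x)`. It later calls either `cancel(x)` or, if it has seen `Grant[x]` true, `release(x)`. The entry is *finished* when this second call returns. Each port carries at most one unfinished entry at a time.

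Entries are ordered by their swaps on `Tail`, starting from a dummy entry $x_0$. An entry $c$ is *dead* if `Next[c]` names an entry whose status is cancelled. The test `dead(c)` reads `Next[c]` and then that status.

**Shared variables and their purpose.** `Busy` is a linearizable array of $d$ bits, one per port and initially 0. Writing a bit takes $O(\log d)$ steps, and testing whether some bit is 1 takes $O(1)$ steps. The $f$-array of [17] provides this from LL/SC.

For each $t\ge0$ there is a complete binary *tree $t$* with $2d^2$ leaves, in which each port has its own subtree of $2d$ leaves. A leaf holds an entry or is empty ($\bot$), and all leaves start empty.

For a leaf $\ell$ and an ancestor $v$, consider the path from $\ell$ up to but excluding $v$. Let $\mathrm{fr}(\ell,v)$ be the set of right siblings of nodes on this path whose subtrees contain an occupied leaf. Given $\ell$, this set is a mask of $O(\log d)$ bits. Each internal node $v$ has a summary with two fields, whose intended values are as follows.

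- $\mathrm{free}(v)$ is the leftmost empty leaf under $v$, or $\bot$ if there is none.
- $\mathrm{front}(v)$ is $(\ell,\mathrm{fr}(\ell,v))$ for the leftmost occupied leaf $\ell$ under $v$, or $\bot$ if there is none.

Both fields start with their intended values. They can be computed from the fields of the two children, and the fields of a leaf are determined by its content. The procedure `propagate(t, λ)` refreshes each ancestor of leaf $\lambda$ of tree $t$ twice, from the bottom up.

The summary `State` holds a tuple $(\mathit{holder},H,r,\ell,F)$, where $H$ is a set of at most two entries and $\ell$ is a leaf of tree $r$. The *pool* consists of the entries in tree $r$ strictly to the right of $\ell$, followed by the entries in tree $r+1$. The intended value of $F$ is $\mathrm{fr}(\ell,\text{root of tree }r)$.

The function `repair` recomputes $F$ by reading the fronts of the right siblings along the path from $\ell$. It leaves the other fields alone.

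The subroutine `pop` of `advance` changes the caller's private copy of $(r,\ell,F)$.

- If $F\ne\emptyset$, it takes the lowest node $u\in F$, reads $(\ell',F')=\mathrm{front}(u)$, and sets $(\ell,F)\gets(\ell',(F\setminus\{u\})\cup F')$.
- Otherwise it reads the front $(\ell',F')$ of the root of tree $r+1$, and sets $(r,\ell,F)\gets(r+1,\ell',F')$.

It then yields the content of the new leaf. If either read returns $\bot$, it fails and changes nothing.

```
Tail = x0;  State = (⊥, {x0}, 0, leftmost leaf, ∅)
For each entry x: Next[x] = Slot[x] = ⊥; Status[x] = active;
                  Grant[x] = false, located at the process of x

enqueue(x):
29  pred_x ← FAS(Tail, x); Next[pred_x] ← x; notify()

release(x):
30  Status[x] ← released; notify()

cancel(x), at port i:
31  Busy.write(i, 1); refresh2(State, repair)
32  Status[x] ← cancelled; erase(pred_x)
33  t ← State.r + 1; λ ← free(root of port i's subtree in tree t)
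34  Leaf[t, λ] ← x; propagate(t, λ); Slot[x] ← (t, λ)
35  if dead(x): erase(x)
36  refresh2(State, repair)
37  Busy.write(i, 0); notify()

erase(c):
38  if Slot[c] is a pair (t, λ): { CAS(Leaf[t, λ], c, ⊥); propagate(t, λ) }

notify():
39  refresh2(State, advance); x ← State.holder; if x ≠ ⊥: Grant[x] ← true

advance(holder, H, r, ℓ, F):
40  if some bit of Busy is 1: decline
41  if holder ≠ ⊥:
42      s ← Status[holder]; if s = active: return the tuple unchanged
43      if s = released: add holder to H
44      holder ← ⊥
45  delete from H every c with dead(c)
46  while |H| < 2 and pop() yields an entry c: add c to H
47  if some c in H has Next[c] ≠ ⊥: { holder ← Next[c]; delete c from H }
48  return (holder, H, r, ℓ, F)
```
**Figure 3.** A station.

**Informal description.** A cancelled entry cuts the queue, and we never mend the cut. Instead, the entry goes into the pool, from which its successor will later be found. If the successor also cancels, the entry is erased.

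Only cancellations modify the trees. All other calls take entries from the pool by moving $\ell$, in constant time. The set $H$ holds entries whose successors may be served next. It has room for two because one of them may be the last entry of the queue, which has no successor.

**The registry.** Arrange stations in a $d$-ary tree of height $\lceil\log_d n\rceil$ whose leaves are the processes. At each station, a process uses the port of the child it came from.

- Join enqueues a fresh entry at the parent of the process.
- Poll reads `Grant` of the process's newest entry. If it is set and the station is not the root, the process enqueues at the next station up. If it is set at the root, the process writes its name in `Nominee`, and this poll returns true. Later polls of that session do nothing. All other polls return false.
- Leave finishes the process's entries from the top down. It releases those that it has seen granted and cancels the remaining one, if any.

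## 4 Proof of Correctness

**Lemma 1 (Double Refresh).** *Successful refreshes of a summary occupy disjoint time intervals. If neither refresh in a call of `refresh2` declines, then some successful refresh lies entirely within that call.*

*Proof.* A successful SC during a refresh makes the SC of that refresh fail, which gives the first claim. For the second, suppose that both refreshes fail. Then a successful SC occurs during each. The refresh that performs the later of these SCs began after the earlier one, so it lies within the call. ∎

### 4.1 The lock

**Lemma 2 (Signals).** *Between two consecutive executions of Line 2 by $p$, or after the last one, `Go[p]` is written at most once. The writer saw $p$ as the owner after $p$'s Line 4 in that period.*

*Proof.* While `Arm[p]` is false, no SC on it at Line 13 can succeed. Hence Line 4 sets it. By the end of $p$'s Line 9, exactly one SC has cleared it.

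If this SC is at Line 9, no write to `Go[p]` follows. If it is at Line 13, then its LL, and hence the ensuing read of `Owner`, came after Line 4. One write follows in this case, and $p$ sets `owed_p`. Line 1 then keeps $p$ from executing Line 2 until that write has happened. By induction, no write to `Go[p]` is outstanding when $p$ executes Line 2, and the lemma follows. ∎

**Lemma 3 (Mutual Exclusion).** *If $p$ is the owner at some time between its Lines 3 and 10, it remains the owner until its Line 10. The lock satisfies P1.*

*Proof.* By Lemma 1, a refresh of `Owner` that succeeds after $p$ completes Line 3 began after $p$'s Line 2. If it finds $p$ to be the owner and succeeds before $p$'s Line 10, it reads `Want[p]` as true and keeps $p$. By Lemma 2, a process in the CS has been the owner after its Line 4. It is therefore still the owner, and there is only one owner. ∎

**Lemma 4 (Starvation Freedom).** *With any registry, the lock satisfies P2–P5.*

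*Proof.* The only unbounded loops are at Lines 1 and 6, and both end when the abort signal is set. IN_REM is returned only if such a loop ended with `Go[p]` false. This gives P2, P4, and P5.

Consider a fair run. A wait at Line 1 ends, because the outstanding write is eventually performed. Call a process *stuck* if it loops at Line 6 forever. By fairness, a process is stuck exactly when its `Want` flag is eventually always true. Suppose that $p$ is stuck.

We first show that *no stuck process $q$ is the owner after its last Line 4*. Otherwise $q$ remains the owner forever, by Lemma 3. Take the later of $q$'s last Line 4 and the last change of owner. The process taking this step subsequently executes Lines 12 and 13 for $q$. Either it clears `Arm[q]`, or another process has cleared it at Line 13. So `Go[q]` is eventually set, a contradiction.

Call a successful refresh of `Owner` a *replacement* if `choose` returns at Line 15 or 16. Each replacement advances `turn`. If there were infinitely many, one that began after $p$'s last Line 4 would have `turn` $=p$ and would make $p$ the owner. So there are finitely many. Let $o$ be the final owner, which is not stuck.

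By Lemma 1, an execution of Line 10 by $o$ that began after the last replacement would contain another replacement. So $o$ executes Line 10 finitely often, and `Want[o]` is eventually always false. From then on, any new call of `promote` would contain a replacement. Hence finitely many calls of `promote` begin, and so finitely many sessions begin.

By (R), the final value of `Nominee` is a stuck process. Consider the last change to `Nominee` or to a `Want` flag. The process that makes it then calls `promote`, so the last successful refresh of `Owner` begins after this change. In each of Lines 14–16, that refresh selects a process whose `Want` flag is true forever. Thus $o$ is stuck, a contradiction. ∎

### 4.2 The bag

Fix a legally used bag of width $b>1$ and a cluster $i$. In Lemmas 5 and 6, all calls are calls on this cluster. The counter in its gate satisfies

$$m=A+B+\sum_j N_j, \tag{1}$$

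where

- $A$ counts the adds that have executed Line 17 and have not completed;
- $B$ counts the removes that have been invoked and have not executed Line 23;
- $N_j$ is the number of completed adds of $(i,j)$ minus the number of invoked removes of $(i,j)$.

All terms are nonnegative, the last ones by legality.

An *opening* is an execution of Line 17 whose response passes the test at Line 18. The add that performs it is an *opener*, and the other adds are *plain*. A *closing* is a successful CAS at Line 24. A remove that has finished Line 22 is a *clearer* if it performed a successful CAS there, and is *plain* otherwise.

**Lemma 5 (Gates).** *Openings and closings alternate, starting with an opening, and each opener completes before the next closing. When no call on the cluster is in progress, the gate is open if and only if $m>0$.*

*Proof.* Initially, and after each closing, $g\ne\text{open}$ and $m=0$. By (1), the next change to the gate is an increment, which is an opening. Then $m>0$ until the opener completes, so no opening or closing intervenes, and Line 19 sets $g$ to open. It stays open until the next closing.

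Suppose that no call is in progress. If $m>0$, the gate is open by the above. If $m=0$ and the gate has been used, then the last FAA on it was a decrement to 0. The process that performed it then executed Line 24, after which the gate is not open. ∎

**Lemma 6 (Aliases).** *At all times:*

*(a) for each $j$, the plain removes of $(i,j)$ are at most as many as the completed plain adds of $(i,j)$;*

*(b) if $m=0$, then `Alias[i]` $=\bot$.*

*Consequently, every pair $(j,g)$ written at Line 19 is either still in `Alias[i]` or has been taken by exactly one clearer of $(i,j)$.*

*Proof.* We use induction on steps. An opener starts a maximal period in which $m>0$, and it completes within that period. So, as long as (b) has held, `Alias[i]` starts each such period at $\bot$ and receives at most one pair during it. This gives the final assertion.

For (a), consider the step at which a remove of $(i,j)$ becomes plain. If the step is a read, `Alias[i]` does not hold a pair $(j,\cdot)$. If it is a failed CAS, then $m>0$ ever since the preceding read, by (1), so `Alias[i]` is now $\bot$. In both cases, the pair of every completed opener of $(i,j)$ has been taken. Hence this key has at least as many clearers as completed openers. By legality, its clearers and plain removes together are at most as many as its completed adds. Subtracting gives (a).

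For (b), suppose that $m=0$. By (1), every add that has executed Line 17 is complete, every invoked remove is past Line 22, and every $N_j$ is 0. By (a), each key then has at least as many clearers as openers. So every pair has been taken. ∎

**Lemma 7 (Bags).** *If a legally used bag is at rest and its content is nonempty, then `Any` belongs to its content. Hence a bag of width $\log n$ is a registry.*

*Proof.* Consider the last change to a variable of the bag or of its sub-bags, other than the bag's own `Any`. The process that made it then refreshed `Any` twice. By Lemma 1, `Any` was computed from the current values of these variables. This settles width 1, and we continue by induction on the width.

By Lemma 5, `Top` is used legally, and at rest its content is the set of nonempty clusters.

To treat `Low[i]`, we use tokens. A completed plain add of $(i,j)$ creates a token labelled $j$. One more token, labelled none, starts in the gate. Tokens move as follows.

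- A plain remove of $(i,j)$ picks up a token labelled $j$ that has not been picked up before. One exists by Lemma 6(a).
- A clearer takes the token in `Alias[i]`.
- A remove that closes the gate puts its token in the gate, and the next opener moves it to `Alias[i]`.
- Every other remove destroys its token at Line 25.

The variable $e$ of a remove is the label of its token. Each call `Low[i].remove(e)` thus destroys a different token labelled $e$, whose `Low[i].add(e)` has completed. So `Low[i]` is used legally.

Now let the bag be at rest and nonempty. By induction, $i=$ `Top.Any` is a nonempty cluster, and its gate is open. There are two cases.

If `Alias[i]` $=(j,g)$, then $(i,j)$ has one more opener than it has clearers. By Lemma 6(a), it belongs to the content.

If `Alias[i]` $=\bot$, then every key of the cluster has equally many openers and clearers. Its multiplicity is therefore the number of its tokens that were never picked up. All other tokens have been destroyed, since none is in the gate, in the alias, or with a call. So the content of `Low[i]` consists exactly of the low parts of the cluster's content, and the induction hypothesis applies to `Low[i].Any`.

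Finally, sessions use the bag legally. Under the hypothesis of (R), it is eventually at rest forever with content $S$. ∎

### 4.3 The station

An *edit* is an execution of Lines 32–36. The trees change only during edits. A *successful advance* is a successful refresh of `State` with the function `advance`.

**Lemma 8 (Isolation).** *No edit is in progress at any time between the test at Line 40 of a successful advance and its SC.*

*Proof.* Suppose that an edit at port $i$ is. By Lemma 1, a successful refresh lies within the `refresh2` of the preceding Line 31. The advance performs its SC after that refresh, so it also begins after it. Its test at Line 40 thus follows the write of 1 to bit $i$ and precedes the end of the edit. It would have declined. ∎

In particular, $r$ is constant during an edit, so entries are always inserted in tree $r+1$.

**Lemma 9 (Propagation).** *At any time, the summary of a tree node $v$ has the intended value for some assignment of contents to the leaves under $v$. The assignment gives each leaf $\lambda$ a content that it has held at some time since $\tau_\lambda$. Here $\tau_\lambda$ is the latest starting time of a `propagate` from $\lambda$ that has finished refreshing $v$, or the start of the run if there is none.*

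*Proof.* We use induction on the height of $v$. If no refresh of $v$ has succeeded, then by Lemma 1 no `propagate` has finished with $v$, and the initial contents serve. Otherwise consider the last successful refresh of $v$. By Lemma 1, it began after each `propagate` that has finished with $v$ had finished with the relevant child. Combine the assignments for the two children at the times when this refresh read them. ∎

**Lemma 10 (Exactness).** *Whenever no edit is in progress, all tree summaries and the field $F$ have their intended values, and no dead entry occupies a leaf.*

*Proof.* The last change to each leaf has been followed by a complete `propagate`. By Lemma 9, the summaries are exact.

Consider the last change to any tree variable. The process that made it later executed Line 36, which contains a successful refresh. This refresh is a repair, by Lemma 8. It and all later successful refreshes read exact trees. On exact trees, `repair` makes $F$ correct and `pop` keeps it correct. If no tree has changed, $F$ is correct from the start.

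Finally, suppose that $c$ was placed in a leaf and is dead, with successor $y$. The process of $y$ wrote `Next[c]` and `Status[y]` before reading `Slot[c]`. The process of $c$ wrote `Slot[c]` before testing `dead(c)`. So at least one of them saw what the other had written, and erased $c$. ∎

By Lemmas 8 and 10, a `pop` in a successful advance takes the first entry of the pool, and fails only if the pool is empty.

An entry reaches $H$ in one of three mutually exclusive ways: it is $x_0$, it is a released holder, or it was cancelled and is popped. An entry becomes the holder only when its predecessor leaves $H$ at Line 47. By induction along the queue, *each entry enters $H$ at most once and becomes the holder at most once*.

The preceding arguments presume that Line 33 has always found an empty leaf. The next lemma justifies this by induction over the executions of that line.

**Lemma 11 (Allocation).** *Line 33 returns a leaf that is empty until Line 34 fills it.*

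*Proof.* Take the assignment of Lemma 9 for the subtree of port $i$ in tree $t=r+1$. Only entries of port $i$ fill these leaves, and all earlier such entries have finished. So a leaf that the assignment shows as empty has been empty at some time since it was last filled, and it is still empty.

Suppose that the assignment shows an entry $c$ in a leaf. Then no call of `erase(c)` has completed a `propagate`. We claim that the successor of $c$, if there is one, is unfinished.

- It cannot have completed a cancel. Since $c$ has also finished, one of the two would have completed such an erase, as in the proof of Lemma 10.
- It cannot have been released. Nothing has been popped from tree $r+1$, so $c$ has not been in $H$, and its successor has not been the holder.

Thus $c$ is the last entry of the queue or the predecessor of one of at most $d$ unfinished entries. At most $d+1<2d$ leaves are shown as occupied, so Line 33 returns a leaf that is shown as empty. ∎

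**Lemma 12 (Stations).** *At most one entry is both active and granted at any time. If there are finitely many entries, all calls return, and some entry is active forever, then some entry that is active forever is granted.*

*Proof.* A granted entry has been the holder, and the holder is replaced only after it ceases to be active. This proves the first claim.

For the second, consider the last time at which a write to `Next`, `Status`, or `Busy` completes. The writer then calls `notify`. From this time on, no edit or repair takes place and no advance declines. By Lemma 1, the last successful refresh of `State` is an advance that begins after this time.

Suppose that this advance leaves a holder $y$. If it kept $y$ at Line 42, then $y$ is active. If it chose $y$ at Line 47, then the predecessor of $y$ is not dead, by Line 45 and Lemma 10, so $y$ is not cancelled. Nor is $y$ released, since it has not been the holder before. In both cases $y$ is active forever, and the refreshing process grants it at Line 39.

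Suppose instead that the advance leaves no holder. Then no member of $H$ has a successor, so $|H|\le1$, and the pool is empty by Line 46. Let $y$ be the first entry of the queue after $x_0$ that is active forever, and let $c$ be its predecessor. Then $c$ is $x_0$, or was released, or was cancelled, so it has been put in $H$ or in the pool.

It is now in neither, and it has never been dead. It must therefore have left $H$ at Line 47, making $y$ the holder. But then $y$ would still be the holder, a contradiction. ∎

**Lemma 13 (Tournament).** *The tree of stations is a registry.*

*Proof.* A process uses a port above the lowest level only while its entry at the child station is active and granted. By Lemma 12 and induction on the level, each port carries at most one unfinished entry.

Under the hypothesis of (R), there are finitely many entries, and some lowest station has an entry that is active forever. By Lemma 12, such an entry is granted. Its process belongs to $S$ and polls forever. Unless the station is the root, this process creates an entry at the parent that is active forever. Repeating the argument, some member of $S$ is granted at the root and writes `Nominee`. By the first part of Lemma 12, nobody writes `Nominee` afterwards. ∎

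### 4.4 RMR Complexity

**The lock.** By Lemma 2, reading `Go[p]` costs $O(1)$ RMRs per attempt on a CC machine. It is free on a DSM machine. In both registries at most one poll per session returns true. The lock therefore adds $O(1)$ RMRs to the cost of a session.

**The bag.** A call takes $O(1)$ steps and makes at most one recursive call, on a bag of width at most $\lceil b/2\rceil$. A session thus performs $O(\log\log n)$ shared memory operations. The number of variables satisfies $S(1)=3$ and

$$S(b)=S(\lceil b/2\rceil)+2^{\lceil b/2\rceil}\bigl(S(\lfloor b/2\rfloor)+2\bigr)+1,$$

so $S(b)\le6\cdot2^b-9$ by induction.

To bound the counters, define the *load* of a bag as its invoked adds minus its completed removes. No counter of a bag exceeds its load. Let $a$ be the part of the load due to cluster $i$.

- Closings never outnumber openings, and the token none is destroyed at most once. So `Low[i]` has load at most $a+1$.
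- At most $a$ removes are in progress on the cluster, so it contributes at most $a+1$ to the load of `Top`. If $a=0$, it contributes nothing, by Lemma 5.

Hence a sub-bag's load is at most twice its parent's, plus one. All counters are $O(n\log n)$, and every value in Figures 1 and 2 fits in $O(\log n)$ bits.

**The stations.** Enqueue and release take $O(1)$ steps, and cancel takes $O(\log d)$. Polling `Grant[x]` costs $O(1)$ RMRs in total, since only true is ever written there and the process stops reading once it sees true. A session cancels at most one entry. The entry cost is therefore $O(\lceil\log_d n\rceil)$, and the attempt cost is $O(\lceil\log_d n\rceil+\log d)$.

## 5 The Lower Bound

Fix an algorithm that uses read, write, CAS, and FAS and satisfies P1, P2, P3′, P4, and P5. Let $1\le E\le T$ bound its entry and attempt costs on a Relaxed CC machine, in runs where each process makes at most one attempt. Put

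$$L=\lceil\log n\rceil,\qquad s=3L^2,\qquad D=sL.$$

We assume that $n$ is large. We also assume $T+1\le L$, since otherwise there is nothing to prove.

### 5.1 Informal description

We build a run for every subset $X$ of a set of candidate processes. The state of each process and the value of each variable will be computable by a shallow decision tree that asks which candidates belong to $X$.

Once all aborting processes have left, a lone candidate must be able to enter the CS. Shallow trees cannot prevent two candidates from entering together, so most candidates must first incur another RMR. We let them, and keep the trees shallow by fixing most candidates at random to be absent or present.

The candidates fixed as present are told to abort, and it takes $T+1$ further rounds to get rid of them. Forcing one RMR thus costs $O(T)$ rounds, and each round shrinks the candidate set by a polylogarithmic factor.

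### 5.2 Random restrictions

The *depth* of a function of Boolean inputs, with any range, is the least depth of a decision tree that computes it. A *$\delta$-restriction* independently leaves each input unfixed with probability $\delta$, and otherwise fixes it to a uniformly random bit.

**Lemma 14 (Switching; [15], see [23, Section 4.4]).** *A DNF with at most $w$ literals per term has depth at least $k$ after a $\delta$-restriction with probability at most $(5\delta w)^k$.*

We also need the following standard fact.

**Lemma 15 (Shrinking).** *A function of depth at most $D$ has depth at least $k$ after a $\delta$-restriction with probability at most $(2\delta D)^k$.*

*Proof.* Take a tree of depth at most $D$ that repeats no query along a path. Generate the restriction from a uniformly random input $x$ and an independent set of unfixed positions. The path of $x$ queries at least $k$ unfixed positions with probability at most $\binom Dk\delta^k\le(\delta D)^k$. Given any restriction under which the depth is at least $k$, this event has conditional probability at least $2^{-k}$. ∎

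### 5.3 Families of runs

The *state* of a process is its entire local history, together with its abort signal. A step is *free* if it accesses no shared variable, or if it is a read that returns the same value as the process's previous read of that variable. A process is *poised* if its next step would not be free.

A step for which a process has been poised is an RMR, even if other processes move before it is executed. Indeed, it is a non-read operation, a first read, or a read of a variable that has changed since the process last read it. The first access to any variable is an RMR, so a process accesses at most $T$ distinct variables.

A *family* consists of disjoint sets $U$ of *candidates* and $Q$ of *quitters*, together with a finite run $R(X)$ for each $X\subseteq U$. It must satisfy two conditions.

- **(F1)** The processes that take steps in $R(X)$ are those of $X\cup Q$, and each makes one attempt. The quitters have received the abort signal. The members of $X$ have not, and they are in try or in the CS.
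- **(F2)** The final state of each process and the final value of each variable, as functions of the characteristic vector of $X$, have depth at most $s$.

A variable is *sensitive* if its final value depends on $X$. A family is *drained* if every quitter is in the remainder at the end of every run. It has *rank $k$* if each $y\in U$ takes at least $k$ steps that are not free in $R(\{y\})$.

Initially all processes are candidates, and in $R(X)$ the members of $X$ merely invoke try. This family is drained, has rank 0, and has no sensitive variables. Define

$$\alpha=\frac1{8D},\qquad \delta_1=\frac1{2^9D},\qquad \delta_2=\frac1{5\cdot2^8L},\qquad \sigma=\alpha\delta_1\delta_2 .$$

**Lemma 16 (One Round).** *Take a family of rank $k$ with $|U|\ge1/\sigma$ and at most $n^3$ sensitive variables. Each of the following rounds yields a family with at least $\sigma|U|/2$ candidates and at most $n^2$ new sensitive variables, whose runs extend runs of the given family.*

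*(a) A* push round*, which applies if the family is drained, yields rank $k+1$.*

*(b) A* drain round *yields rank $k$. In every new run, all new quitters are in the remainder, and each old quitter is in the remainder or has incurred another RMR.*

*Proof.* The construction has five stages.

**Stage 1: free steps.** The *movers* of $R(X)$ are the members of $X$ in a push round, and the quitters in a drain round. Each mover takes free steps until it is poised or done. Here a candidate is *done* when it is in the CS, and a quitter when it is in the remainder.

For a quitter, one of the two outcomes occurs, by P2 and P4. A candidate for which neither would occur takes no steps. No variable changes in this stage.

The next operation of a mover that is poised and not done is its *pending operation*. Other processes have none. The *view* of a process is its state after this stage, together with its pending operation. It is determined by the earlier state and the values of the at most $T$ variables that the process has read. So it has a decision tree of depth at most $(T+1)s\le D$. Fix these trees and those of (F2).

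For $y\in U$, let $K_y$ be the set of candidates other than $y$ that the tree for $y$'s view queries on input $\{y\}$. Then $|K_y|\le D$.

In a drain round, put $Z=\emptyset$. In a push round, let $Z$ be the set of $y\in U$ that are in the CS after this stage on input $\{y\}$. Every other $y\in U$ has a pending operation on input $\{y\}$, by P3′, because the family is drained.

For distinct $y,z\in Z$, we have $z\in K_y$ or $y\in K_z$. Otherwise both would be in the CS on input $\{y,z\}$. Hence $\binom{|Z|}2\le D|Z|$, and so $|Z|\le2D+1$.

**Stage 2: a random restriction.** Independently fix each candidate to be absent with probability $1-\alpha$. To the rest, apply a $\delta_1$-restriction and then a $\delta_2$-restriction. Let $O$ be the set of candidates fixed as present, and $U^*$ the set left unfixed. Each candidate independently falls in $U^*$ with probability $\sigma$, and in $O$ with probability at most $\alpha/2$.

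Let $G_1$ be the event that every view and every variable's value has depth less than $L$ after the $\delta_1$-restriction. By Lemma 15, each of the at most $n+n^3$ nonconstant functions fails this with probability at most $2^{-8L}\le n^{-8}$.

Given $G_1$, each view takes at most $2^{L-1}\le n$ values. So at most $n^2$ pending operations occur over all remaining inputs. We group some of them into *classes*.

- The writes and swaps on a variable $V$ form the class $(V)$.
- The operations $\mathrm{CAS}(V,u,v)$ with $v\ne u$ form the class $(V,u)$.

For each class that occurs and each interval $I$ of process names, consider the predicate "some process in $I$ has a pending operation of this class". There are at most $n^4$ such predicates. Each is a disjunction of decision trees of depth less than $L$, and hence a DNF with at most $L$ literals per term.

Let $G_2$ be the event that all these predicates have depth less than $L$ after the $\delta_2$-restriction. By Lemma 14, each fails with probability at most $n^{-8}$. Thus $G=G_1\cap G_2$ fails with probability at most $n^{-3}$.

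**Stage 3: new quitters.** The members of $O$ receive the abort signal and become quitters. In a push round they take no steps in this stage, and we put $K=\emptyset$.

In a drain round they run alone, one after another in order of name, until each is in the remainder. This is possible by P2 and P4. Consider these executions on input $X=O$. On that input, evaluate the trees of (F2) for the states of the members of $O$ and for all variables that they access in this stage. Let $K$ be the set of candidates queried.

The set $K$ is determined by $O$, and $|K|\le|O|(T+1)s\le|O|D$. On every input that agrees with $O$ on $K$, the executions of this stage are identical. On these inputs, the variables that they access end with constant values, and all other variables are unchanged.

**Stage 4: the new candidates.** Put

$$U'=\{y\in U^*:\ y\notin K\cup Z\ \text{ and }\ K_y\cap O=\emptyset\}.$$

We have $\mathbb E|U^*|=\sigma|U|\ge1$. We bound the losses in turn.

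- Given $O$, each other candidate is in $U^*$ with probability at most $2\sigma$. So $\mathbb E|U^*\cap K|\le2\sigma D\cdot\alpha|U|/2=\sigma|U|/8$.
- We have $\mathbb E|U^*\cap Z|\le\sigma(2D+1)\le\sigma|U|/16$.
- Since $y\notin K_y$, the probability that $y\in U^*$ and $K_y\cap O\ne\emptyset$ is at most $\sigma D\alpha/2=\sigma/16$.
- Outcomes outside $G$ contribute at most $n\cdot n^{-3}\le\sigma|U|/4$ to $\mathbb E|U'|$.

Hence some outcome in $G$ has $|U'|\ge\sigma|U|/2$, and we fix it. For $X'\subseteq U'$, the new run consists of $R(X'\cup O)$ followed by Stages 1, 3, and 5. Note that $X'\cup O$ agrees with $O$ on $K$.

**Stage 5: the pending operations.** We execute these one variable at a time. On a variable $V$ with current value $u$, the order is as follows.

1. First come the reads and the CAS operations outside class $(V,u)$. They leave $V$ unchanged.
2. Next come the operations of class $(V,u)$, in order of name. The first succeeds and the others fail.
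3. Last come the operations of class $(V)$, in order of name.

This completes the runs, and (F1) is immediate.

To verify (F2), consider a process $p$ with a pending operation on $V$. Its new state is determined by

- its view and the value $u$;
- the first operation of class $(V,u)$, if any;
- the last operation of class $(V)$ by a process with a name smaller than $p$, if any.

The view and the value each have depth less than $L$. Each of the two operations can be found by binary search, which evaluates at most $L+1$ interval predicates and then one view. The total depth is at most $2L+2(L+2)L\le s$.

The final value of $V$ is found in the same way, using the last operation of class $(V)$ overall. The state of a process without a pending operation is constant or is determined by its view. So (F2) holds. Only the at most $n^2$ targets of pending operations can become newly sensitive.

Finally, let $y\in U'$. Since $K_y\cap O=\emptyset$, the view of $y$ on input $\{y\}\cup O$ equals its view on input $\{y\}$. The view contains the history of $y$, so the rank is preserved.

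In a push round, $y\notin Z$ also executes a pending operation. This step is not free, since in such a round a variable does not change between Stage 1 and its pending reads. The rank therefore becomes $k+1$. In a drain round, each old quitter either is in the remainder after Stage 1 or incurs an RMR in Stage 5. ∎

**Lemma 17 (Tradeoff).** $(E+1)(T+2)>\log n/\log(2/\sigma)$.

*Proof.* Let a *phase* be one push round followed by $T+1$ drain rounds. A phase takes a drained family to a drained family and raises the rank by one. Indeed, a quitter that is outside the remainder at the end would have incurred an RMR in each of the $T+1$ drain rounds, which exceeds the attempt cost.

Let $M=(E+1)(T+2)$, and suppose that $n(\sigma/2)^M\ge1$. Before each of the first $M$ rounds there are at least $n(\sigma/2)^{M-1}\ge1/\sigma$ candidates. There are at most $Mn^2\le n^3$ sensitive variables, because $M\le L(L+1)\le n$.

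So Lemma 16 allows $E+1$ phases, after which some candidate $y$ remains. In $R(\{y\})$, it has incurred $E+1$ RMRs in try without an abort signal. This contradicts the definition of $E$. ∎

## 6 Main theorems

Lemmas 3, 4, and 7, together with Section 4.4 and the two implementations of LL/SC, give the first result.

**Theorem 1.** *There is a deterministic abortable lock for $n$ crash-free processes that uses read, write, CAS, and FAA and satisfies P1–P5. Every attempt incurs $O(\log\log n)$ RMRs on DSM, Strict CC, and Relaxed CC machines. The lock can be implemented with polynomially many variables of $O(\log n)$ bits, or with $O(n)$ variables that contain unbounded sequence numbers.*

Using Lemma 13 in place of Lemma 7, with $d=2^{\lceil(\log n)/h\rceil}$, gives the second.

**Theorem 2.** *For each integer $1\le h\le\sqrt{\log n}$, there is a deterministic abortable lock for $n$ crash-free processes that uses read, write, CAS, and FAS, with unbounded arrays and counters, and satisfies P1–P5. On DSM, Strict CC, and Relaxed CC machines, its entry cost is $O(h)$ and its attempt cost is $O((\log n)/h)$. In particular, attempt cost $O(\sqrt{\log n})$ is achievable.*

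Since $1/\sigma=O(\log^7 n)$, Lemma 17 gives the third.

**Theorem 3.** *Consider a deterministic lock for $n$ processes that uses read, write, CAS, and FAS, on any number of variables of any size, and satisfies P1, P2, P3′, P4, and P5. Let $1\le E\le T$ bound its entry and attempt costs on a Strict or Relaxed CC machine, in runs where each process makes at most one attempt. Then*

$$E\cdot T=\Omega\!\left(\frac{\log n}{\log\log n}\right),\qquad\text{and hence}\qquad T=\Omega\!\left(\sqrt{\frac{\log n}{\log\log n}}\right).$$
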